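# Robust Learning of Ising Models at Every Temperature: Optimal Entrywise Error and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an Ising model on $p$ spins, with $\ell_1$-width $\lambda$ and unrestricted degrees, after an adversary has replaced an $\eta$ fraction of the samples. For general graphs, efficient estimators with error nearly linear in $\eta$ were known under Dobrushin's condition $\lambda<1$. Without this condition, the best efficient guarantee was an entrywise error of $e^{O(\lambda)}\sqrt\eta$. We give a polynomial time estimator with entrywise error $O(e^{4\lambda}\eta)$ for every $\lambda$, from a number of samples logarithmic in $p$, and we prove a lower bound that matches it up to a universal constant. Hence the largest corruption level at which edges of strength $\alpha$ can be recovered is of order $\alpha e^{-4\lambda}$. With unlimited computation, the same error is attainable in Frobenius norm. However, under the subexponential hardness of learning parity with noise, for every fixed $\lambda>1$ no polynomial time algorithm attains a dimension-free Frobenius error, or a total variation error bounded away from one, even when $\eta\to0$. Dobrushin's condition is therefore the exact width threshold for efficient robust learning in these two losses.

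## 1 Introduction

Suppose that $n$ independent configurations are drawn from the Ising model

$$\mu_{J,h}(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^p,\tag{1.1}$$

where $J$ is an unknown symmetric matrix with zero diagonal and $h$ is an unknown external field. The width of spin $i$ is $|h_i|+\sum_j|J_{ij}|$, and we assume that every spin has width at most $\lambda$. With clean data, $J$ can be learned in polynomial time for every fixed $\lambda$ (Klivans and Meka, 2017; Wu et al., 2019; Vuffray et al., 2020). These results extend the bounded degree results of Bresler (2015) and Vuffray et al. (2016), and they are unaffected by the phase transitions that occur once $\lambda>1$.

Much less is known when an adversary replaces an $\eta$ fraction of the samples. For $\lambda<1$ and $h=0$, Diakonikolas et al. (2021) attain Frobenius and total variation error $O(\eta\log(1/\eta))$ in polynomial time. For general $\lambda$, Lindgren et al. (2018) show that a graph with minimum edge strength $\alpha$ can be recovered when $\eta\le\alpha^2e^{-O(\lambda)}$, and cannot be recovered when $\eta\ge\alpha e^{-\Omega(\lambda)}$. Two questions have remained open. How much corruption can efficient structure learning tolerate? Do efficient dimension-free guarantees extend beyond Dobrushin's condition?

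This paper answers both. For the first, we estimate each coupling by a weighted odds ratio whose bias is a product of two nuisance errors. Each nuisance error is of order $\sqrt\eta$, so the estimator has entrywise error $O(e^{4\lambda}\eta)$. A matching lower bound shows that the tolerable corruption level is $\Theta(\alpha e^{-4\lambda})$. This determines both the power of $\alpha$ and the constant in the exponent.

For the second question, we first show that there is no statistical obstacle: the minimax Frobenius error is also $\Theta(e^{4\lambda}\eta)$. We then prove, under a standard assumption on learning parity with noise (LPN), that a computational obstacle appears as soon as $\lambda>1$. The table summarizes the results for $h=0$ and small $\eta$.

| Loss | Unlimited computation | Polynomial time, $\lambda<1$ | Polynomial time, $\lambda>1$ |
|---|---|---|---|
| Entrywise | $\Theta(e^{4\lambda}\eta)$ | $\Theta(e^{4\lambda}\eta)$ | $\Theta(e^{4\lambda}\eta)$ |
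| Frobenius | $\Theta(e^{4\lambda}\eta)$ | $O(\eta\log(1/\eta))$, known | unbounded in $p$, under LPN |
| Total variation | $O(\eta)$, known | $O(\eta\log(1/\eta))$, known | $1-o(1)$, under LPN |

### 1.1 Related Works

The closest works are Lindgren et al. (2018) and Diakonikolas et al. (2021), described above. Prasad et al. (2020) study sparse high temperature models under Huber contamination. Boix-Adserà et al. (2021) treat trees, and Goel et al. (2019) treat independent random failures. Diakonikolas et al. (2022) show that the factor $\log(1/\eta)$ at high temperature is unavoidable for statistical query algorithms. In contrast, our lower bound excludes every dimension-free guarantee and applies to all polynomial time algorithms. Risteski and Vuong (2026) establish a computational phase transition for learning to sample from Ising models. Their learner must generate new samples. Ours only has to return parameters, which is easy without corruption.

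We use several existing techniques. The pilot fit is the interaction screening estimator of Vuffray et al. (2016, 2020). Cancelling the first order effect of a high dimensional nuisance fit, so that a product of errors remains, is the principle of the decorrelated score (Ning and Liu, 2017). Our estimating equation has the doubly robust form studied for odds ratio models by Tchetgen Tchetgen et al. (2010). In the hardness proof, we replace a parity by a low degree polynomial on typical inputs, as in Daniely (2016) and Alman and Williams (2017). We encode a spin by the phase of a gadget, as in Sly (2010), using cliques as in Galanis et al. (2024). The new step is to make an unlearnable field imitate a coupling matrix of large Frobenius norm.

### 1.2 Organization of the Paper

Section 2 constructs the estimator. Section 3 gives its error bound and the minimax rates. Section 4 presents the computational threshold, and Section 5 lists open questions. The proofs are in the appendices.

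### 1.3 Notations

We write $\|J\|_{\max}=\max_{i,j}|J_{ij}|$, $\|J\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance. The symbol $\mathbb E$ denotes expectation over a fresh clean observation, with all estimates held fixed. The symbol $\widehat{\mathbb E}$ denotes the average over the corrupted sample. The letters $c,C$ denote positive constants that may differ between occurrences. They are universal, except in the proof of Theorem 4.2, where they may depend on $\lambda$.

## 2 A Decorrelated Estimator of the Couplings

We first describe the corruption model and the source of the square root loss in nodewise methods. We then give an estimator that avoids this loss.

### 2.1 Modeling Framework

Let $\mathcal I_p(\lambda)$ be the set of models (1.1) with width at most $\lambda$, where $p\ge2$. Let $\mathcal I_p^0(\lambda)$ be the subset with $h=0$.

**Definition 2.1.** An *$\eta$-corrupted sample* from $\mu$ is obtained by drawing $n$ independent observations from $\mu$, after which an adversary inspects them and replaces at most $\eta n$ of them by arbitrary points of $\{\pm1\}^p$.

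Every guarantee below is required to hold against every adversary.

### 2.2 The Square Root Loss of Nodewise Fits

Let $x^{(i)}$ be $x$ with its $i$th coordinate replaced by one. Define $\theta_i\in\mathbb R^p$ by $\theta_{ii}=h_i$ and $\theta_{ij}=J_{ij}$. The interaction screening loss is $\mathcal L_i(\theta)=\mathbb E\exp(-x_i\langle\theta,x^{(i)}\rangle)$. Averaging over $x_i$ given the other spins yields

$$\mathcal L_i(\theta)-\mathcal L_i(\theta_i)=\mathbb E\,\frac{\cosh\langle\theta-\theta_i,x^{(i)}\rangle-1}{\cosh\langle\theta_i,x^{(i)}\rangle}.\tag{2.1}$$

Corruption perturbs the loss by an amount proportional to $\eta$, whereas (2.1) is locally quadratic. Comparing losses therefore gives a parameter error proportional to $\sqrt\eta$.

### 2.3 A Weighted Odds Ratio

Fix $i\ne j$, and consider the fields that the remaining spins exert on this pair:

$$u=h_i+\sum_{k\ne i,j}J_{ik}x_k,\qquad v=h_j+\sum_{k\ne i,j}J_{jk}x_k.$$

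Given the remaining spins, $(x_i,x_j)$ has law $Z^{-1}\exp(J_{ij}x_ix_j+ux_i+vx_j)$, where $Z$ is the normalizing sum. Our estimator reweights the observations to cancel $u$ and $v$.

---

**Algorithm 1** Robust estimation of the couplings

**Require:** A corrupted sample of size $n$ and the width bound $\lambda$.

(i) For each $i$, find $\widehat\theta_i$ that minimizes $\widehat{\mathbb E}\exp(-x_i\langle\theta,x^{(i)}\rangle)$ over $\|\theta\|_1\le\lambda$, to additive accuracy $e^\lambda/\sqrt n$.

(ii) For each $i<j$, set $\widehat u=\widehat\theta_{ii}+\sum_{k\ne i,j}\widehat\theta_{ik}x_k$ and $\widehat v=\widehat\theta_{jj}+\sum_{k\ne i,j}\widehat\theta_{jk}x_k$. Compute

$$\widehat N_\pm=\widehat{\mathbb E}\big[\omega\,\mathbf 1\{x_ix_j=\pm1\}\big],\qquad\text{where }\ \omega=(1+e^{-2x_i\widehat u})(1+e^{-2x_j\widehat v}).$$

**return** $\widehat J_{ij}=\widehat J_{ji}=\frac12\log(\widehat N_+/\widehat N_-)$, or zero if either average vanishes.

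---

Entropic mirror descent performs step (i) in $O(1+\lambda^2n\log p)$ iterations. Thus the running time is polynomial in $n$, $p$ and $\lambda$. The algorithm does not need to know $\eta$.

To see the effect of the weights, put $d=\widehat u-u$ and

$$\rho=\frac{4\cosh u\cosh v}{Z},\qquad A=\frac{\cosh\widehat u}{\cosh u}\cosh d,\qquad B=\frac{\cosh\widehat u}{\cosh u}\sinh d.$$

Define $A',B'$ in the same way from $v$ and $\widehat v$. We have $\omega=4\cosh\widehat u\cosh\widehat v\,e^{-x_i\widehat u-x_j\widehat v}$. Summing over $(x_i,x_j)$ and using the addition formula for $\cosh$ gives the exact identity

$$N_\pm:=\mathbb E\big[\omega\,\mathbf 1\{x_ix_j=\pm1\}\big]=2e^{\pm J_{ij}}\,\mathbb E\big[\rho(AA'\pm BB')\big].\tag{2.2}$$

Consequently,

$$\frac12\log\frac{N_+}{N_-}=J_{ij}+\operatorname{artanh}\frac{\mathbb E[\rho BB']}{\mathbb E[\rho AA']}.\tag{2.3}$$

The bias is driven by the product $BB'$, and it vanishes if either field is fitted exactly.

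## 3 Statistical Theory

### 3.1 Entrywise Error in Polynomial Time

**Theorem 3.1.** Let $\lambda>0$, $\delta\in(0,1)$ and

$$\xi=\eta+(1+\lambda)\sqrt{\frac{\log(2p/\delta)}{n}}.$$

There are universal constants $c,C$ such that, if $e^{4\lambda}\xi\le c$, then for every model in $\mathcal I_p(\lambda)$ the output of Algorithm 1 on an $\eta$-corrupted sample satisfies, with probability at least $1-\delta$,

$$\|\widehat J-J\|_{\max}\le Ce^{4\lambda}\xi.$$

*Proof.* See Appendix A.1. □

In particular, $n\ge(1+\lambda)^2\eta^{-2}\log(2p/\delta)$ observations give error $O(e^{4\lambda}\eta)$. We have not optimized the dependence of the sampling term on $\lambda$.

**Corollary 3.2.** Suppose that every nonzero coupling has magnitude at least $\alpha\in(0,1]$. If $\eta\le c\alpha e^{-4\lambda}$ and $n\ge C(1+\lambda)^2e^{8\lambda}\alpha^{-2}\log(2p/\delta)$, then thresholding $|\widehat J_{ij}|$ at $\alpha/2$ recovers the graph with probability at least $1-\delta$.

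*Proof.* The conditions make the bound of Theorem 3.1 smaller than $\alpha/2$. □

### 3.2 Minimax Optimality

**Theorem 3.3.** Let $p\ge4$, $0<\alpha\le\min\{\lambda/3,1/4\}$ and $\eta\ge3000\,\alpha e^{-4\lambda}$. Consider the models in $\mathcal I^0_p(\lambda)$ whose nonzero couplings have magnitude at least $\alpha$. For any $n$, no estimator recovers the graph with probability $2/3$ for all these models. The same holds for attaining entrywise error less than $\alpha/2$.

*Proof.* See Appendix A.2. □

**Remark 3.4.** Taking the largest admissible $\alpha$ gives the minimax lower bound $c\min\{e^{4\lambda}\eta,\lambda,1\}$. Thus the corruption term in Theorem 3.1 is optimal up to a universal constant whenever $e^{4\lambda}\eta\le c\min\{\lambda,1\}$. For $\alpha$ in the range of Theorem 3.3, the condition on $\eta$ in Corollary 3.2 is optimal as well.

### 3.3 Frobenius Error with Unlimited Computation

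**Theorem 3.5.** There is an estimator $(\widetilde J,\widetilde h)$, not claimed to be efficient, such that for every model in $\mathcal I_p(\lambda)$, with probability at least $0.99$,

$$\mathrm{TV}(\mu_{\widetilde J,\widetilde h},\mu_{J,h})\le C\Big(\eta+\frac p{\sqrt n}\Big),\qquad\min\{\|\widetilde J-J\|_F,1\}\le Ce^{4\lambda}\Big(\eta+\frac p{\sqrt n}\Big).$$

*Proof.* See Appendix A.3. □

**Remark 3.6.** The first bound is the usual minimum distance guarantee; see Devroye et al. (2020). The second, together with Theorem 3.3, shows that for small $\eta$ the whole matrix has the same minimax corruption error as a single entry.

## 4 The Computational Threshold

We now ask whether dimension-free bounds like those of Theorem 3.5 can be attained efficiently. An *LPN sample* with secret $s\in\{0,1\}^\ell$ is a pair $(a,e\cdot(-1)^{\langle a,s\rangle})$. Here $a$ is uniform on $\{0,1\}^\ell$, and $e$ is an independent sign that equals $-1$ with probability $1/4$.

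**Assumption 4.1** (Subexponential LPN). For some $\gamma\in(1/2,1)$, no randomized algorithm has the following property for all large $\ell$. It runs in time $2^{\ell^\gamma}$, and it distinguishes independent LPN samples with a uniformly random secret from uniformly random pairs with advantage at least $2^{-\ell^\gamma}$.

The fastest known algorithms take time $2^{\Theta(\ell/\log\ell)}$ (Blum et al., 2003), so the assumption is believed to hold for every $\gamma<1$. Hardness of this type is used in cryptography; see Yu and Zhang (2016).

**Theorem 4.2.** Suppose that Assumption 4.1 holds. Fix $\lambda>1$ and $0<b<2-1/\gamma$, and let

$$\eta=\exp\big(-(\log p)^b\big).$$

No algorithm that uses $\mathrm{poly}(p)$ time and an $\eta$-corrupted sample of size $\mathrm{poly}(p)$ can perform either of the following tasks, with probability $2/3$, for all large $p$ and all $\mu_{J,0}\in\mathcal I_p^0(\lambda)$.

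(a) Output a matrix $\widehat J$ with $\|\widehat J-J\|_F\le1/\eta$.

(b) Output a circuit computing a function $H:\{\pm1\}^p\to\mathbb Q$ such that the distribution $\pi\propto e^H$ satisfies $\mathrm{TV}(\pi,\mu_{J,0})\le1-\eta$.

*Proof.* See Appendix B. □

**Remark 4.3.** For each fixed $\lambda<1$ and all sufficiently small $\eta$, Diakonikolas et al. (2021) learn every model in $\mathcal I_p^0(\lambda)$ to Frobenius and total variation error $O(\eta\log(1/\eta))$, using $\mathrm{poly}(p/\eta)$ samples and time. Their constant depends only on $\lambda$. Hence the threshold $\lambda=1$ is exact. Part (b) covers learners that return an Ising model of any width, or any other efficiently computable energy function.

**Remark 4.4.** If Assumption 4.1 holds for every $\gamma<1$, then every $b<1$ is allowed. This range is nearly maximal. When $\eta\le p^{-3}$ and $\lambda$ is fixed, Theorem 3.1 with $n=p^7$ gives $\sum_{i<j}|\widehat J_{ij}-J_{ij}|=O(1/p)$, and both tasks are easy.

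**Remark 4.5.** The hard instances exploit the remainder in (2.3), where a field error shared by two spins looks like a coupling between them. We expose large blocks of spins to a weak common field whose sign is a secret parity. To an efficient learner this sign looks random, and the block looks like a ferromagnet. Each spurious coupling is far smaller than $\eta$, in agreement with Theorem 3.1, but together they have a large Frobenius norm.

## 5 Discussion

Under corruption, individual couplings can be estimated efficiently at the minimax rate at every temperature. Dimension-free estimation of the whole model has a computational transition at width one. The statistical results are unconditional, while the hardness result rests on Assumption 4.1.

Several cases remain open. We do not treat the critical width $\lambda=1$. The hard instances have growing degrees and couplings of both signs, and the adversary removes observations as well as adding them. The proof therefore does not cover ferromagnets or purely additive contamination. It is also open whether the best efficient Frobenius error above the threshold grows polynomially in $p$.

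## A Proofs of the Statistical Results

We use three lemmas, which are proved in Appendix C.1.

**Lemma A.1.** Fix $\phi:\{\pm1\}^p\to[-1,1]^q$, a set $E\subseteq\{\pm1\}^p$, $t>0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, every $\eta$-corruption of the sample satisfies

$$\sup_{\|w\|_1\le t}\Big|(\widehat{\mathbb E}-\mathbb E)\big[\mathbf 1_Ee^{\langle w,\phi\rangle}\big]\Big|\le e^t\Big(\eta+C(1+t)\sqrt{\frac{\log(2q/\delta')}n}\Big).$$

**Lemma A.2.** Let $\mathrm{TV}(P,\mu)\le\eta/100$. If an algorithm's output has some property with probability at least $2/3$ on $\eta$-corrupted samples from $\mu$, then it has that property with probability at least $0.65$ on independent samples from $P$.

**Lemma A.3.** Any two models in $\mathcal I_p(\lambda)$ satisfy

$$\min\{\|J-J'\|_F,1\}\le Ce^{4\lambda}\,\mathrm{TV}(\mu_{J,h},\mu_{J',h'}).$$

### A.1 Proof of Theorem 3.1

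For a pair $i<j$, write $\Lambda=\lambda-|J_{ij}|$. Apply Lemma A.1 with $t=\lambda$ to each of the $p$ screening losses. Apply it also to each pair, with $t=4(\Lambda+1)$, $\phi=(x_ix^{(i)},x_jx^{(j)})$ and each of the two sets $E=\{x_ix_j=\pm1\}$. With $\delta'=\delta/p^2$, all these bounds hold together with probability at least $1-\delta$. We work on this event. The bounds are uniform, so the dependence of $\widehat\theta_i$ on the data and on the adversary causes no difficulty.

*Step 1: the pilot.* The uniform bound and step (i) of the algorithm give $\mathcal L_i(\widehat\theta_i)-\mathcal L_i(\theta_i)\le Ce^\lambda\xi$. Fix a pair. Put $\Delta=\widehat\theta_{ij}-J_{ij}$ and

$$\Psi=\sum_{y=\pm1}\frac{e^{vy}}{2\cosh v}\big(\cosh(d+\Delta y)-1\big).$$

Given the spins outside the pair, $x_j=y$ has probability $2e^{vy}\cosh(u+J_{ij}y)/Z$. Substituting this in (2.1) gives

$$\mathbb E\Big[\frac{\rho\Psi}{\cosh u}\Big]=\mathcal L_i(\widehat\theta_i)-\mathcal L_i(\theta_i)\le Ce^\lambda\xi.\tag{A.1}$$

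We have $|u|,|v|\le\Lambda$ and $\max_y|d+\Delta y|\ge|\Delta|$. Therefore $\Psi/\cosh u\ge e^{-3\Lambda}\Delta^2/4$, and

$$\Delta^2\,\mathbb E\rho\le Ce^{\lambda+3\Lambda}\xi.\tag{A.2}$$

Since $Z\le4e^{|J_{ij}|}\cosh u\cosh v$, we have $\rho\ge e^{-|J_{ij}|}$. It follows that

$$e^{\lambda+3\Lambda}\le e^{4\lambda}\,\mathbb E\rho.\tag{A.3}$$

Thus $\Delta^2\le Ce^{4\lambda}\xi\le1$, provided that the constant $c$ in the theorem is small. The coefficients of $\widehat u$ then have $\ell_1$ norm at most $\lambda-|\widehat\theta_{ij}|\le\Lambda+1$. The same holds for $\widehat v$.

*Step 2: the product remainder.* We claim that, pointwise,

$$B^2\le Ce^{3\Lambda}\frac{\Psi}{\cosh u}+C\Delta^2.\tag{A.4}$$

If $|d|\le2$, then $\cosh\widehat u/\cosh u\le e^2$, so $B^2\le Cd^2$. Also $d^2\le2(d+\Delta y)^2+2\Delta^2$ for both values of $y$, which gives $d^2\le4\Psi+2\Delta^2$. Since $\cosh u\le e^{3\Lambda}$, (A.4) follows.

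If $|d|>2$, then $|\Delta|\le1$ implies $\Psi\ge\cosh(|d|-1)-1\ge c\cosh d$. The inequality $\cosh d\le2\cosh\widehat u\cosh u$ gives $A\le2\cosh^2\widehat u$. Hence

$$B^2\le A^2\le2\cosh^3\widehat u\,\frac{\cosh d}{\cosh u},$$

and (A.4) follows from $|\widehat u|\le\Lambda+1$.

Combining (A.1)–(A.4) yields $\mathbb E[\rho B^2]\le Ce^{4\lambda}\xi\,\mathbb E\rho$, and the same bound holds for $B'$. Moreover $A\ge1/2$, because $\cosh u\le2\cosh\widehat u\cosh d$, and likewise $A'\ge1/2$. By the Cauchy–Schwarz inequality,

$$\frac{|\mathbb E[\rho BB']|}{\mathbb E[\rho AA']}\le Ce^{4\lambda}\xi\le\frac12.\tag{A.5}$$

Together with (2.2), this also gives $N_\pm\ge e^{-2|J_{ij}|}/4$.

*Step 3: the corrupted averages.* By Step 1, $\omega$ is a sum of four functions $e^{\langle w,\phi\rangle}$ with $\|w\|_1\le4(\Lambda+1)$. Therefore $|\widehat N_\pm-N_\pm|\le Ce^{4\Lambda}\xi$, and

$$|\widehat N_\pm/N_\pm-1|\le Ce^{4\Lambda+2|J_{ij}|}\xi\le Ce^{4\lambda}\xi\le\tfrac12.$$

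With (2.3) and (A.5), this proves $|\widehat J_{ij}-J_{ij}|\le Ce^{4\lambda}\xi$ for every pair. □

### A.2 Proof of Theorem 3.3

Let $\Lambda=\lambda-2\alpha\ge\alpha$, and define

$$\mu(x)\propto e^{\Lambda(x_1x_3+x_2x_4)},\qquad\mu'(x)\propto\mu(x)e^{f(x)},\qquad f=\alpha(x_1-x_3)(x_2-x_4).$$

Both models belong to the stated class. Their graphs differ, and their values of $J_{12}$ differ by $\alpha$.

The function $f$ vanishes unless $x_1\ne x_3$ and $x_2\ne x_4$. Under $\mu$ this event has probability at most $e^{-4\Lambda}$, and on it $f=\pm4\alpha$ with equal probabilities. Hence $\mathbb E_\mu e^f\ge1$ and

$$\mathrm{TV}(\mu,\mu')\le\mathbb E_\mu(e^f-1)_+\le\tfrac12e^{-4\lambda+8\alpha}(e^{4\alpha}-1)\le30\,\alpha e^{-4\lambda}\le\eta/100.$$

Suppose that an estimator meets either requirement, and run it on clean samples from $\mu$. It succeeds for $\mu$ with probability at least $2/3$. By Lemma A.2, it also succeeds for $\mu'$ with probability at least $0.65$. These events are disjoint, a contradiction. □

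### A.3 Proof of Theorem 3.5

Let $\mathcal A$ be the class of sets $\{f>0\}$, where $f$ is a polynomial of degree at most two. Its VC dimension is $O(p^2)$. Write $\|P-Q\|_{\mathcal A}=\sup_{E\in\mathcal A}|P(E)-Q(E)|$, let $\mu$ be the true model, and let $\widehat\mu$ be the corrupted empirical distribution. The VC inequality gives $\|\widehat\mu-\mu\|_{\mathcal A}\le\eta+Cp/\sqrt n$ with probability at least $0.99$.

Let $\widetilde\mu$ minimize $\|\widetilde\mu-\widehat\mu\|_{\mathcal A}$ over the compact set $\mathcal I_p(\lambda)$. Since $\{\widetilde\mu>\mu\}\in\mathcal A$,

$$\mathrm{TV}(\widetilde\mu,\mu)=\|\widetilde\mu-\mu\|_{\mathcal A}\le2\|\widehat\mu-\mu\|_{\mathcal A}.$$

This is the first bound, and Lemma A.3 gives the second. □

## B Proof of the Computational Lower Bound

We first build two Ising models of large width whose samples can be simulated from noisy parities and from uniform labels, respectively. We then reduce their width and turn a learner into a distinguisher. The lemmas are proved in Appendix C.2. Throughout, $\ell$ is sufficiently large.

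### B.1 The Construction

The condition $b<2-1/\gamma$ allows us to fix a rational $\zeta$ with $b/(2-b)<\zeta<2\gamma-1$. Set

$$G=2^{\lceil\ell^\zeta\rceil},\quad\kappa=\frac1G,\quad T=G^6,\quad r=\big\lceil\sqrt{14\,\ell\log G}\,\big\rceil,\quad L=\ell^{4r},\quad R=L^2.$$

Then $r\le\ell$, and $L$ exceeds every fixed power of $G$.

Let $z\in\{0,1\}^D$ be indexed by the nonempty sets $S\subseteq[\ell]$ with $|S|\le r$, so that $D\le\ell^r$. For $a\in\{0,1\}^\ell$, define $z_S(a)=\prod_{i\in S}a_i$. For $|S|\ge2$, write $i=\max S$ and $S'=S\setminus\{i\}$. We use the quadratic penalty of Rosenberg (1975),

$$\Pi(z)=\sum_{|S|\ge2}\big(z_{S'}z_{\{i\}}-2z_{S'}z_S-2z_{\{i\}}z_S+3z_S\big).$$

Each summand is zero if $z_S=z_{S'}z_{\{i\}}$, and is at least one otherwise. Thus $\Pi$ vanishes on the vectors $z(a)$ and is at least one elsewhere.

**Lemma B.1.** For each $s\in\{0,1\}^\ell$ there is an affine function $f_s$ of $z$, whose coefficients including the constant term have $\ell_1$ norm at most $L$, such that $f_s(z(a))=(-1)^{\langle a,s\rangle}$ for all but a $2G^{-7}$ fraction of the points $a$.

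Let $y$ consist of $T$ blocks $y_t\in\{\pm1\}^R$, and put $Y_t=R^{-1/2}\sum_ky_{tk}$. For secrets $\mathbf s=(s_1,\dots,s_T)$, write $\chi_t(a)=(-1)^{\langle a,s_t\rangle}$ and define

$$\nu_0(z,y)\propto\exp\Big(-D\,\Pi(z)+\sum_t\frac{\kappa^2Y_t^2}2\Big),$$

$$\nu_{\mathbf s}(z,y)\propto\exp\Big(-D\,\Pi(z)+\sum_t\Big[\kappa f_{s_t}(z)Y_t-\frac{\kappa^2f_{s_t}(z)^2}2\Big]\Big).$$

Both exponents are quadratic polynomials.

On a single block with normalized sum $Y$, let $P_\pm\propto e^{\pm\kappa Y}$. These are product measures. Let $\bar P=(P_++P_-)/2$, and let $\psi$ be $2\tanh(\kappa Y)$ clipped to $[-1,1]$.

The *simulator* receives $(a,c_1,\dots,c_T)$, where $a$ is uniform and each $c_t$ is a sign. It sets $z=z(a)$. Independently for each $t$, it draws $y_t\sim\bar P$, keeps it with probability $(1+c_t\psi(y_t))/2$, and negates it otherwise. We consider two cases.

- In the *null case*, the $c_t$ are uniform signs, independent of each other and of $a$.
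- In the *planted case*, they are LPN labels of $a$ with secrets $s_t$ and independent noise.

**Lemma B.2.** In the null case, the law of the simulator's output is within total variation $C/G$ of $\nu_0$. In the planted case, it is within $C/G$ of $\nu_{\mathbf s}$. In the latter case it is also within $1/G$ of the *ideal law*, under which $a$ is uniform, $z=z(a)$, and the blocks are conditionally independent with laws $P_{\chi_t(a)}$.

To reduce the width, fix a rational $\beta\in(1,\lambda)$. For odd $K$, the Curie–Weiss law on $\{\pm1\}^K$ is proportional to $e^{\beta KM^2/2}$, where $M$ is the average spin. To *expand* a spin $\sigma$ means to replace it by an independent draw from this law conditioned on $\operatorname{sign}M=\sigma$. This can be done in time polynomial in $K$ by first drawing $M$. Let $m\in(0,1)$ be the positive solution of $m=\tanh(\beta m)$.

**Lemma B.3.** Let $\nu$ be a zero-field Ising model on spins $(\sigma_1,\dots,\sigma_q,y)$. Suppose that each $\sigma_k$ has width at most $W$, where $W\ge1$, and that each spin of $y$ has width at most $m$. Let $K\ge(CqW)^4$ be odd. Then the law obtained by expanding every $\sigma_k$ is within total variation $CqWK^{-1/4}$ of a zero-field Ising model of width at most $\lambda$. This model has the same couplings within $y$ as $\nu$.

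### B.2 Proof of Theorem 4.2

*Step 1: producing samples.* Run the simulator and convert $z$ to spins $2z_S-1$. Draw a uniform sign $\sigma_0$, multiply all spins by it, and append it as an extra spin. These operations turn $\nu_0$ and $\nu_{\mathbf s}$ into zero-field Ising models, because linear terms become couplings with $\sigma_0$. The couplings within $y$ are unchanged.

The substitution of spins for $z$ does not increase the $\ell_1$ norm of the coefficients. Hence all couplings together have $\ell_1$ norm at most $8D^2+2TL^2\le L^3$. A spin of $y$ has width at most $\kappa L/\sqrt R=\kappa$ in the planted model and at most $\kappa^2$ in the null model. Both are less than $m$.

Now expand the $D+1\le L$ spins outside $y$, with $K=2L^{20}+1$. The result has $p=(D+1)K+TR$ spins. Denote its law by $\mathcal D_0$ in the null case and by $\mathcal D_{\mathbf s}$ in the planted case. Lemmas B.2 and B.3 give $\mu_0,\mu_{\mathbf s}\in\mathcal I_p^0(\lambda)$ with

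$$\mathrm{TV}(\mathcal D_0,\mu_0)\le C/G,\qquad\mathrm{TV}(\mathcal D_{\mathbf s},\mu_{\mathbf s})\le C/G.\tag{B.1}$$

Producing a sample takes $\mathrm{poly}(p)$ time and uses no knowledge of the case or of the secrets. Rounding the sampling probabilities to $p$ bits changes all probabilities below by $2^{-\Omega(p)}$, which we ignore.

Since $\log p=\Theta(\ell^{(1+\zeta)/2}\log\ell)$, the choice of $\zeta$ gives $\log p=o(\ell^\gamma)$ and $(\log p)^b=o(\ell^\zeta)$. In particular, $\eta\ge G^{-1/10}$. By (B.1) and Lemma A.2, a learner for either task, run on simulated samples, meets its guarantee for $\mu_0$ or $\mu_{\mathbf s}$ with probability at least $0.65$.

*Step 2: a distinguisher from task (a).* The couplings within $y$ vanish in $\mu_{\mathbf s}$. In $\mu_0$ they equal $\kappa^2/R$ inside each block, so their Frobenius norm is

$$\frac{\kappa^2}R\sqrt{TR(R-1)}\ge\frac G2.$$

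Declare "planted" if the corresponding submatrix of $\widehat J$ has Frobenius norm less than $G/4$. Since $1/\eta<G/4$, this test is correct whenever the learner succeeds. Its advantage is at least $0.3$.

*Step 3: a distinguisher from task (b).* Let $\tau\in\{\pm1\}^T$ act on configurations by multiplying block $t$ by $\tau_t$. After obtaining $H$, draw a fresh simulated sample $x$ and independent uniform $\tau^1,\dots,\tau^G$. Declare "planted" if

$$H(x)>H(\tau^kx)\quad\text{for all }k\le G.\tag{B.2}$$

The law $\mathcal D_0$ is invariant under the action. Thus in the null case $x,\tau^1x,\dots,\tau^Gx$ are exchangeable given $H$, and (B.2) has probability at most $1/G$.

Consider the planted case. From a configuration $x$ we can read off $a$ and the original $y$, by taking the signs of the expanded groups and undoing the multiplication by $\sigma_0$. Define

$$E=\Big\{x:\ \sum_t\chi_t(a)Y_t>G\Big(\sum_tY_t^2\Big)^{1/2}\Big\}.$$

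For every $x$, Chebyshev's inequality gives $\mathbb P_\tau(\tau x\in E)\le G^{-2}$. Hence the distribution $\bar\pi(x)=\mathbb E_\tau\,\pi(\tau x)$ satisfies $\bar\pi(E)\le G^{-2}$.

Under the ideal law and given $a$, the variables $\chi_t(a)Y_t$ are independent, with means in $[\kappa/2,\kappa]$ and variances at most one. Their sum is at least $G^5/4$ except with probability $16G^{-4}$. Also $\sum_tY_t^2\le2G^7$ except with probability $1/G$. These two events together imply $E$, so Lemma B.2 gives $\mathcal D_{\mathbf s}(E^c)\le3/G$.

Suppose that the learner succeeds. By (B.1), $\sum_x\min\{\pi(x),\mathcal D_{\mathbf s}(x)\}\ge\eta/2$. Therefore the set $F=\{x:\pi(x)\ge\eta\,\mathcal D_{\mathbf s}(x)/4\}$ has $\mathcal D_{\mathbf s}(F)\ge\eta/4$. By Markov's inequality over $\tau$,

$$\mathbb P\big(x\in E\cap F,\ H(\tau x)\ge H(x)\big)\le\sum_{x\in E\cap F}\mathcal D_{\mathbf s}(x)\frac{\bar\pi(x)}{\pi(x)}\le\frac4{\eta G^2}.$$

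A union bound over $k$ shows that (B.2) has probability at least $\eta/4-3/G-4/(\eta G)\ge\eta/8$. The advantage of the test is thus at least $0.65\,\eta/8-1/G\ge1/G$.

*Step 4: reduction to one secret.* Both tests have advantage at least $1/G$ for every $\mathbf s$, and hence for independent uniform secrets. Given challenge pairs $(a,c)$, choose $t\in[T]$ uniformly and draw secrets $s_1,\dots,s_{t-1}$. For each pair, use LPN labels with these secrets in the positions before $t$, the label $c$ in position $t$, and uniform signs after $t$. The differences between consecutive hybrids telescope. The resulting test has advantage at least $1/(GT)=G^{-7}\ge2^{-\ell^\gamma}$, since $\zeta<\gamma$. It runs in time $\mathrm{poly}(p)=2^{o(\ell^\gamma)}$, which contradicts Assumption 4.1. □

## C Proofs of Auxiliary Lemmas

### C.1 Lemmas in Appendix A

*Proof of Lemma A.1.* The functions take values in $[0,e^t]$, so corruption changes each average by at most $\eta e^t$. For the clean sample, write

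$$\mathbf 1_Ee^{\langle w,\phi\rangle}=\mathbf 1_E+\big(e^{\langle w,\mathbf 1_E\phi\rangle}-1\big).$$

The map $x\mapsto e^x-1$ vanishes at zero and is $e^t$-Lipschitz on $[-t,t]$. The linear functions $\langle w,\mathbf 1_E\phi\rangle$ have Rademacher complexity at most $t\sqrt{2\log(2q)/n}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) therefore bound the expected supremum by $Ce^t(1+t)\sqrt{\log(2q)/n}$. The bounded differences inequality adds at most $e^t\sqrt{\log(1/\delta')/(2n)}$. □

*Proof of Lemma A.2.* Couple each clean observation optimally with a draw from $P$, independently across observations. The expected number of disagreements is at most $\eta n/100$. Hence there are at most $\eta n$ disagreements with probability at least $0.99$. On that event the adversary substitutes the draws from $P$. The claim follows because $2/3-0.01>0.65$. □

*Proof of Lemma A.3.* We use the coupling of Edwards and Sokal (1988). Put $x_0=1$ and $J_{0i}=h_i$. Given $x\sim\mu_{J,h}$, declare each pair with $J_{ij}x_ix_j>0$ open, independently with probability $1-e^{-2|J_{ij}|}$. The identity

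$$e^{J_{ij}x_ix_j}=e^{|J_{ij}|}\Big[e^{-2|J_{ij}|}+\big(1-e^{-2|J_{ij}|}\big)\mathbf 1\{J_{ij}x_ix_j>0\}\Big]$$

shows that, given the open pairs, $x$ is uniform over the configurations with $J_{ij}x_ix_j>0$ on all of them. Let $I\subseteq[p]$ be the set of spins in no open pair. Given the open pairs and the spins outside $I$, the vector $x_I$ is uniform. The width bound gives $\mathbb P(i,j\in I)\ge e^{-4\lambda}$.

Let $f=\log(\mu_{J',h'}/\mu_{J,h})$ and $V=\sum_{i<j}(J_{ij}-J'_{ij})^2$, and assume $V>0$. Let $V_I$ be the same sum restricted to $I$. Under the above conditioning, $f$ is a polynomial of degree at most two in uniform signs, with second moment at least $V_I$. Bonami's inequality bounds its fourth moment by $81$ times its squared second moment (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $|f|\ge\sqrt{V_I}/2$ with conditional probability at least $1/144$. Since $|e^f-1|\ge\min\{|f|,1\}/2$,

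$$2\,\mathrm{TV}=\mathbb E|e^f-1|\ge c\,\mathbb E\min\{\sqrt{V_I},1\}\ge c\,\frac{\mathbb EV_I}V\min\{\sqrt V,1\}\ge ce^{-4\lambda}\min\{\sqrt V,1\}.$$

Finally, $\|J-J'\|_F^2=2V$. □

### C.2 Lemmas in Appendix B

*Proof of Lemma B.1.* Let $j_0=\lceil(\|s\|_1-r)/2\rceil$ and

$$P(j)=(-1)^{j_0}\sum_{k=0}^r(-2)^k\binom{j-j_0}k.$$

This polynomial has degree at most $r$. By the binomial theorem, $P(j)=(-1)^j$ for integers $j_0\le j\le j_0+r$. Hoeffding's inequality shows that $\langle a,s\rangle$ lies outside this range with probability at most $2e^{-r^2/(2\ell)}\le2G^{-7}$.

For $0\le j\le\ell$ we have $|P(j)|\le(r+1)(6\ell)^r$. Expand $P(\langle a,s\rangle)$ as a multilinear polynomial on $\{0,1\}^\ell$, and replace each nonconstant monomial by the corresponding $z_S$ to obtain $f_s$. By Möbius inversion, each coefficient is a signed sum of at most $2^r$ such values of $P$. The $\ell_1$ norm is therefore at most $(D+1)2^r(r+1)(6\ell)^r\le L$. □

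*Proof of Lemma B.2.* Since $\bar P$ is symmetric and $\psi$ is odd, block $t$ has law $\bar P\cdot(1+c_t\psi)$ given $c_t$. Put $g(x)=x^2/2-\log\cosh x$. From $g''=\tanh^2$ we get $0\le g(x)\le x^4/12$. We also have

$$\sum_{z:\,\Pi(z)>0}e^{-D\,\Pi(z)}\le2^De^{-D}\le1.\tag{C.1}$$

*Null case.* The simulated blocks are independent of $a$ and have joint law $\bar P^{\otimes T}$. Under $\nu_0$ they are independent of $z$ and have joint law $Q^{\otimes T}$, where $Q\propto e^{\kappa^2Y^2/2}$. By (C.1), the law of $z$ under $\nu_0$ is within $2^{-\ell}\le1/G$ of the law of $z(a)$.

Since $\bar P\propto\cosh(\kappa Y)$, the density of $\bar P$ with respect to $Q$ is $e^{-g(\kappa Y)}/\mathbb E_Qe^{-g(\kappa Y)}$. Hoeffding's inequality gives $\mathbb E_QY^8\le\mathbb E_{\rm unif}[Y^8e^{Y^2/8}]\le C$. Therefore

$$\chi^2(\bar P\,\|\,Q)\le\frac{\mathbb E_Q[g(\kappa Y)^2]}{(1-\mathbb E_Q\,g(\kappa Y))^2}\le C\kappa^8.$$

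Relative entropy is additive over blocks and is at most the $\chi^2$ divergence. Pinsker's inequality gives $\mathrm{TV}(\bar P^{\otimes T},Q^{\otimes T})\le C\sqrt{T\kappa^8}=C/G$.

*Planted case.* Given $a$, the label $c_t$ has mean $\chi_t(a)/2$. The blocks are thus conditionally independent with laws $\bar P\cdot(1+\chi_t(a)\psi/2)$. On the other hand, $P_\pm=\bar P\cdot(1\pm\tanh\kappa Y)$. The two expressions agree when $|Y|\le G/2$, and $\bar P(|Y|>G/2)\le G^{-7}$ by Hoeffding's inequality. Summing over blocks, the simulated law is within $1/G$ of the ideal law.

Call $z$ *good* if $z=z(a)$ and $f_{s_t}(z)=\chi_t(a)$ for all $t$. By Lemma B.1, $z(a)$ is good for all but a $2/G$ fraction of the points $a$. Summing out $y$ shows that the marginal of $z$ under $\nu_{\mathbf s}$ is proportional to

$$\exp\Big(-D\,\Pi(z)-R\sum_tg\big(\kappa f_{s_t}(z)/\sqrt R\big)\Big).$$

This weight never exceeds $e^{-D\Pi(z)}$. On good vectors it is a constant, which is at least $e^{-T\kappa^4/(12R)}\ge1/2$. By (C.1), the probability under $\nu_{\mathbf s}$ that $z$ is not good is at most

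$$\frac{2^{\ell+1}/G+1}{2^{\ell-2}}\le\frac{12}G.$$

Conditioned on $z$ being good, $\nu_{\mathbf s}$ and the ideal law coincide. Their distance is therefore at most $14/G$. □

*Proof of Lemma B.3.* Write $\nu\propto e^{\mathcal H(\sigma,y)}$, where $\mathcal H$ is a multilinear quadratic form. Let $M=(M_1,\dots,M_q)$ be the averages of the $q$ groups of $K$ spins, and define

$$\mu\propto\exp\Big(\sum_k\frac{\beta KM_k^2}2+\mathcal H(M/m,y)\Big).$$

This is a zero-field Ising model with the same couplings within $y$. A spin of $y$ has width at most one. A spin in a group has width at most $\beta+W/(Km^2)\le\lambda$.

The expanded law $\nu'$ has the same form, with $\mathcal H(\operatorname{sign}M,y)$ in place of $\mathcal H(M/m,y)$. Put $\epsilon_k=\big||M_k|-m\big|$ and $W'=W/m^2$. On $[-1/m,1/m]^q$, each partial derivative of $\mathcal H$ in $\sigma$ is at most $W/m$ in magnitude. Hence

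$$\frac{d\mu}{d\nu'}=\frac{e^f}{\mathbb E_{\nu'}e^f},\qquad|f|\le W'\sum_k\epsilon_k.$$

By the symmetry of the Curie–Weiss law, the $\epsilon_k$ are independent under $\nu'$, and each has its unconditioned Curie–Weiss distribution. It follows that

$$\mathrm{TV}(\mu,\nu')\le\mathbb E_{\nu'}|e^f-1|\le\big(\mathbb E_{\nu'}e^{W'\epsilon_1}\big)^q-1.\tag{C.2}$$

Let $\varphi(x)$ be $\beta x^2/2$ plus the entropy of a sign with mean $x$. The total Curie–Weiss weight of an attainable average $x$ lies between $e^{K\varphi(x)}/(K+1)$ and $e^{K\varphi(x)}$. Since $\varphi'(x)=\beta x-\operatorname{artanh}x$, the unique maximizer of $\varphi$ on $[0,1]$ is $m$, and $\varphi''(m)<0$. Thus $\varphi(x)\le\varphi(m)-c(x-m)^2$ on $[0,1]$. Comparing with the attainable average nearest to $m$ gives

$$\mathbb P(\epsilon_1>K^{-1/4})\le CK^2e^{-c\sqrt K}.$$

If the constant in the condition on $K$ is large enough, then $3qW'\le K^{1/4}$ and

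$$\mathbb E_{\nu'}e^{W'\epsilon_1}\le e^{W'K^{-1/4}}+CK^2e^{W'-c\sqrt K}\le1+3W'K^{-1/4}.$$

Substituting in (C.2) bounds the distance by $6qW'K^{-1/4}$. □
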